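# A note on the limit distributions of monotone regression estimates and the price of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a once continuously differentiable regression function, Birke and Dette (2008) obtained an asymptotically normal monotone estimate with a mean squared error bound slightly above $n^{-2/3}$. They regarded the loss as the price of normality. We determine how far such a result can be improved. Suppose that the errors are normal, and ask for a non-decreasing estimate whose error, standardized as for the isotonic least squares estimate, converges to a given law $G$ at every interior point and for every $C^1$ function with positive derivative. We show that such an estimate exists if and only if some rescaled Chernoff distribution is a mixture component of $G$. It can in addition attain the rate $n^{-1/3}$ uniformly, on interior intervals and over functions with derivative bounded above and away from zero, if and only if this holds for every scale factor below one. The estimates we construct are smooth and need only four moments of the errors. In particular, a centred normal limit with arbitrarily small variance is compatible with a maximal mean squared error of order $n^{-2/3}$. On the other hand, for normal errors, a faster rate can occur only on a set of first category, and the same is true of joint normality at two points a fixed multiple of $n^{-1/3}$ apart.

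AMS Subject Classification: 62G05, 62G20

Keywords and Phrases: order restricted inference, Chernoff's distribution, cube root asymptotics, superefficiency, Baire category

## 1 Introduction

The limit distribution of a monotone regression estimate depends strongly on the smoothness that is assumed. If the regression function has two derivatives, smoothing combined with monotonization gives normal limits at rate $n^{-2/5}$ [see e.g. Mukerjee (1988), Mammen (1991) or Dette, Neumeyer and Pilz (2006)]. If it has only one, the least squares estimate converges at rate $n^{-1/3}$ to Chernoff's distribution [see Brunk (1970)]. Monotonized kernel estimates with a bandwidth of order $n^{-1/3}$ converge at the same rate to other nonlinear functionals of Brownian motion [see van der Vaart and van der Laan (2003), Anevski and Hössjer (2006) and Anevski and Fougères (2019)].

Birke and Dette (2008) showed that a normal limit can be retained with only one continuous derivative. Their estimate has a variance of order $n^{-2/3-\varepsilon}$ and a bias bound of order $n^{-1/3+\varepsilon}$, and their limit theorem is centred at unknown bias terms. They interpret the larger mean squared error as the price of asymptotic normality. Under additional smoothness Banerjee, Durot and Sen (2019) obtained normal limits by averaging least squares estimates over many subsamples. They also showed, for the inverse function, that this increases the order of the maximal risk.

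In this note we ask which limit distributions a monotone estimate of a $C^1$ function can have at all. Our first result is a lower bound for normal errors. Outside a set of first category, every limit law at rate $n^{-1/3}$ has a rescaled Chernoff distribution as a mixture component. If the rate holds uniformly, the scale factor can be taken arbitrarily close to that of the least squares estimate. Our second result is a construction which attains every law that these conditions allow, at all interior points simultaneously. Normal laws are among them, so normality costs nothing in the order of the mean squared error. A price does have to be paid for joint normality at neighbouring points.

The lower bound plays the role of the convolution theorem of Hájek (1970), with a mixture in place of a convolution. The closest earlier bounds known to us concern superefficiency [Brown and Low (1996), Brown, Low and Zhao (1997)] and the impossibility of locally uniform convergence at an optimal nonparametric rate [Pfanzagl (2000)]. We use a two-point comparison of the kind found in these papers, and a category argument of the kind used by Le Cam (1953) and Putter and van Zwet (1996). The additional ingredient is specific to monotone estimates. Their error can decrease only at a bounded speed, and this turns a bound for a probability into a bound for a density. For unconstrained estimates the conclusion is false (Remark 3.4).

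Section 2 defines the new estimate, and Section 3 states the main results. The consequences for normal limits are discussed in Section 4. The proofs are given in the Appendix.

## 2 Monotone estimation by successive truncation

We observe $n\ge 3$ independent pairs from the model

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$

where $X_i$ has a density $f$ on $[0,1]$. Write $\operatorname{Iso}[y_i]$ for the non-decreasing least squares fit to points $(X_i,y_i)$. Its value at $x$ is the fitted value at the first design point $\ge x$, or at the last design point if there is none. The estimate is built in three steps.

The first step provides rough pilot estimates. Split $[0,1]$ into $J=\lceil\log n\rceil$ intervals $B_1,\dots,B_J$ of equal length. Let $\hat p_j$ be the fraction of design points in $B_j$, and let $\bar Y_j$ and $\hat v_j$ be the empirical mean and variance of the corresponding responses. For $x\in B_j$ and $j'=\min\{j,J-1\}$ put

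$$\hat\mu(x)=\min\{J,\;J(\bar Y_{j'+1}-\bar Y_{j'})_+\},\qquad \hat c(x)=\min\Big\{J,\Big(\frac{4\hat v_j\hat\mu(x)}{J\hat p_j}\Big)^{1/3}\Big\}.$$

If some $B_j$ contains no design point, put $\hat\mu=\hat c=0$. With $\tilde m(x)=\int_0^x\hat\mu(y)dy$ we define the non-decreasing estimates

$$\hat m^{(\theta)}=(1-\theta^3)\tilde m+\operatorname{Iso}\big[Y_i-(1-\theta^3)\tilde m(X_i)\big],\qquad 0<\theta\le1.\tag{2.2}$$

The choice $\theta=1$ gives the least squares estimate.

The second step combines these estimates. It uses constants $\theta_k\in(0,1]$ and $e_k>0$ for $k\in\mathbb Z$, and a fixed sequence $(r_\iota,u_\iota)_{\iota\ge1}$ in $\mathbb R\times[1,2]$. They will be chosen in the Appendix and depend only on the desired limit law. Number the permutations of $n$ elements from $1$ to $n!$, let $\iota$ be the number of the rank vector of $X_1,\dots,X_n$, and put $(R_n,U_n)=(r_\iota,u_\iota)$. This pair is independent of all symmetric functions of the sample. Let

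$$w_k=(|R_n|-k_+)_++e_kU_n.\tag{2.3}$$

For $x\in[0,1]$ and $a\ge0$, let $\hat\Pi_k$ be the projection of $\mathbb R$ onto the closed interval with centre $\hat m^{(\theta_k)}(x)+n^{-1/3}aR_n$ and half-length $n^{-1/3}aw_k$. Define

$$S_n(x;a)=\hat\Pi_{-n}\circ\hat\Pi_{-n+1}\circ\dots\circ\hat\Pi_n(0).\tag{2.4}$$

A projection is non-decreasing in its argument and in both end points. Hence $S_n(\cdot\,;a)$ is non-decreasing.

The third step inserts the estimated scale and smooths. With a $C^\infty$ density $K$ supported on $[-1,1]$, put

$$\bar S_n(x)=\sup_{0\le y\le x}S_n(y;\hat c(y)),\qquad \hat m_n^*(x)=\int\bar S_n(x-u/n)K(u)du+\frac xn,\tag{2.5}$$

where $\bar S_n$ is continued by its boundary values outside $[0,1]$. The function $\hat m_n^*$ is strictly increasing and infinitely differentiable.

**Remark 2.1.** The estimate $\hat m^{(\theta)}$ has $\theta$ times the asymptotic error of the least squares estimate. If $\theta$ tends to $0$ with $n$, however, its bias is no longer controlled on $C^1$. In (2.4) each estimate is accepted only as far as the more cautious ones permit, an idea related to the method of Lepski (1990). The variable $R_n$ proposes a value for the standardized error. Its distribution will be adjusted to compensate exactly for the truncations.

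## 3 The attainable limit distributions

The following assumptions are in force throughout.

(V1) The $X_i$ are i.i.d. with a continuous and positive density $f$ on $[0,1]$.

(V2) The $\varepsilon_i$ are i.i.d. and independent of the design, with mean $0$, variance $1$ and a finite fourth moment.

(V3) The function $\sigma$ is continuous and positive on $[0,1]$.

Let $\mathcal M=\{m\in C^1([0,1]):\min m'>0\}$, with the norm $\|m\|=\|m\|_\infty+\|m'\|_\infty$. A set is called *meagre*, or of first category, if it is a countable union of nowhere dense sets. Since $\mathcal M\times(0,1)$ is open in a Banach space, the complement of a meagre subset is dense.

For $\Lambda>2$ let $\mathcal M_\Lambda=\{m\in\mathcal M:1/\Lambda\le m'\le\Lambda\}$ and $I_\Lambda=[1/\Lambda,1-1/\Lambda]$. Let $\mathcal F_\Lambda\supset\mathcal M_\Lambda$ be the set of all non-decreasing functions on $[0,1]$ with Lipschitz constant $\Lambda$.

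A *monotone estimate* $\hat m_n(x)$ is a measurable function of $x$ and the data which is non-decreasing in $x$. In the lower bounds it may also depend on $f$, on $\sigma$ and on an independent randomization. Its standardized error is

$$T_n(m,x)=\frac{n^{1/3}(\hat m_n(x)-m(x))}{c_m(x)},\qquad c_m(x)=\Big(\frac{4\sigma^2(x)m'(x)}{f(x)}\Big)^{1/3}.\tag{3.1}$$

Statements about its distribution refer to the law $P_m$ of model (2.1). We call the estimate *rate optimal* if for every $\Lambda>2$

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{m\in\mathcal M_\Lambda,\;x\in I_\Lambda}P_m\big(n^{1/3}|\hat m_n(x)-m(x)|>M\big)=0.\tag{3.2}$$

The least squares estimate is rate optimal. Its standardized error converges to Chernoff's variable $Z=\operatorname{argmin}_t\{W(t)+t^2\}$, where $W$ is a two-sided standard Brownian motion. The density $q$ of $Z$ is even, positive and log-concave [Balabdaoui and Wellner (2014), Theorem 2.1]. By Groeneboom (1989), Corollary 3.4,

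$$\lim_{|t|\to\infty}|t|^{-3}\log q(t)=-\tfrac23.\tag{3.3}$$

We say that a probability measure $G$ on $\mathbb R$ *contains* $\theta Z$ if $G=p\,\mathcal L(\theta Z)+(1-p)G'$ for some $p\in(0,1]$ and some probability measure $G'$. Since $q$ is even and unimodal, $G$ then contains $\theta'Z$ for all $0<\theta'<\theta$. Define

$$\vartheta(G)=\sup\{\theta>0: G\text{ contains }\theta Z\},\qquad\sup\emptyset=0.$$

By (3.3), we have $\vartheta(G)\ge\theta>0$ if and only if for every $\beta>2/(3\theta^3)$ there is a $\gamma>0$ with

$$G(dt)\ge\gamma e^{-\beta|t|^3}dt.\tag{3.4}$$

Thus $\vartheta=1$ for Chernoff's distribution and $\vartheta=\infty$ for a nondegenerate normal law. Discrete laws and laws with bounded support have $\vartheta=0$.

We begin with the lower bound.

**Theorem 3.1.** *Assume (V1)-(V3) with normal errors, and let $\hat m_n$ be any sequence of monotone estimates. There is a meagre set $\mathcal E\subset\mathcal M\times(0,1)$ such that the following holds whenever $(m,x)\notin\mathcal E$ and $T_n(m,x)\xrightarrow{\mathcal D}G$.*

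*(a) $\vartheta(G)>0$.*

*(b) If the estimate is rate optimal, then $\vartheta(G)\ge1$.*

Here $G$ may depend on $(m,x)$. Part (b) implies that, outside $\mathcal E$, no rate optimal monotone estimate improves on the constant $2/3$ in the tails of the least squares estimate. The next theorem shows that there are no further restrictions.

**Theorem 3.2.** *Let $G$ be a probability measure with $\vartheta(G)>0$. The constants in Section 2 can be chosen, depending only on $G$, such that $\hat m_n^*$ has the following properties in every model satisfying (V1)-(V3).*

*(a) $T_n(m_n,x_n)\xrightarrow{\mathcal D}G$ whenever $(m_n,x_n)\to(m,x)$ in $\mathcal M\times(0,1)$.*

*(b) If $\vartheta(G)\ge1$, the estimate is rate optimal. If $G$ also has a finite second moment, then*

$$n^{2/3}\,\mathrm E_m\big[(\hat m_n^*(x)-m(x))^2\big]\to c_m^2(x)\int t^2G(dt)\tag{3.5}$$

*for all $(m,x)\in\mathcal M\times(0,1)$, and the left hand side is $O(1)$ uniformly on $\mathcal M_\Lambda\times I_\Lambda$ for every $\Lambda>2$.*

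*(c) If $\vartheta(G)>1$, the uniform statements in (b) hold with $\mathcal F_\Lambda$ in place of $\mathcal M_\Lambda$.*

Since $\mathcal M\times(0,1)$ is not meagre, the two theorems give a complete description.

**Corollary 3.3.** *Assume (V1)-(V3) with normal errors. A monotone estimate with $T_n(m,x)\xrightarrow{\mathcal D}G$ for all $(m,x)\in\mathcal M\times(0,1)$ exists if and only if $\vartheta(G)>0$. A rate optimal one exists if and only if $\vartheta(G)\ge1$.*

**Remark 3.4.** Theorem 3.1 needs the monotonicity of the estimate. Let $\bar m_k(x)$ be the mean of the $Y_i$ with $|X_i-x|\le16^kn^{-1/3}$. For $(m,x)\in\mathcal M\times(0,1)$ and fixed $k$ its bias is $o(n^{-1/3})$. The variables $n^{1/3}(\bar m_k(x)-m(x))$ therefore converge jointly to centred normal variables $\xi_k$ with variances proportional to $16^{-k}$. Let $[t]_k$ be a multiple of $2^{-k}$ nearest to $t$, and put

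$$\check m_N=\bar m_N+n^{-1/3}\sum_{k=0}^{N-1}\big[n^{1/3}(\bar m_k-\bar m_{k+1})\big]_k.$$

Then $|\check m_n-\check m_N|\le2^{-N}n^{-1/3}$ for $n\ge N$. Hence $\check m_n$ inherits (3.2) from $\bar m_0$, and $n^{1/3}(\check m_n(x)-m(x))$ converges in law to $\sum_{k\ge0}[\xi_k-\xi_{k+1}]_k$. By the Borel-Cantelli lemma this sum has finitely many nonzero terms. The limit is thus concentrated on the dyadic rationals, and $\vartheta=0$ for every $(m,x)$.

## 4 The price of asymptotic normality

We first apply Theorem 3.2 to a normal law.

**Corollary 4.1.** *For every $s>0$ there is a strictly increasing, infinitely differentiable estimate such that, under (V1)-(V3),*

$$n^{1/3}(\hat m_n^*(x)-m(x))\xrightarrow{\mathcal D}\mathcal N\big(0,s^2c_m^2(x)\big)\quad\text{for all }(m,x)\in\mathcal M\times(0,1),$$

*and for every $\Lambda>2$*

$$\sup_{m\in\mathcal F_\Lambda,\;x\in I_\Lambda}\mathrm E_m\big[(\hat m_n^*(x)-m(x))^2\big]=O(n^{-2/3}).$$

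This removes both the bias terms and the loss in the rate from Theorem 3.4 and Remark 3.6 of Birke and Dette (2008), for functions with positive derivative. Theorem 3.1(a), applied to the point mass at $0$, shows that the rate cannot be improved further.

**Corollary 4.2.** *Assume (V1)-(V3) with normal errors. For any sequence of monotone estimates, the set of $(m,x)$ with $\hat m_n(x)-m(x)=o_P(n^{-1/3})$ is meagre.*

Birke and Dette (2008) standardize by $\sqrt{nh_d}$, where their bandwidth conditions imply $nh_d^3\to\infty$. For normal errors, their bias terms can therefore be omitted only on a meagre set, and no monotone bias correction changes this. In particular, the Hölder condition on $m'$ under which they omit these terms cannot be weakened to continuity.

The normality in Corollary 4.1 concerns one point at a time. The last result shows that it cannot be extended to the local error process.

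**Theorem 4.3.** *Assume (V1)-(V3) with normal errors, and let $h>0$. For any sequence of monotone estimates, the set of $(m,x)$ for which*

$$\big(T_n(m,x),\;T_n(m,x+hn^{-1/3})\big)$$

*converges to a bivariate normal law, possibly degenerate or with nonzero mean, is meagre.*

**Remark 4.4.** With any slower normalization $a_n=o(n^{1/3})$, joint normality is obtained trivially by adding $\xi/a_n$ to the least squares estimate, where $\xi$ is an independent standard normal variable. So joint normality has a price in the rate, and this price is an arbitrarily slowly diverging factor.

**Remark 4.5.** The estimate $\hat m_n^*$ serves to show that the lower bounds are sharp, and we make no claim about its finite sample behaviour. The constant in the maximal risk in Corollary 4.1 depends on $s$. Theorem 3.2(a) gives convergence in law uniformly on compact subsets of $\mathcal M\times(0,1)$, which does not include uniformity over $\mathcal M_\Lambda$.

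## References

D. Anevski, A.-L. Fougères (2019). Limit properties of the monotone rearrangement for density and regression function estimation. Bernoulli 25, 549-583.

D. Anevski, O. Hössjer (2006). A general asymptotic scheme for inference under order restrictions. Ann. Statist. 34, 1874-1930.

F. Balabdaoui, J.A. Wellner (2014). Chernoff's density is log-concave. Bernoulli 20, 231-244.

M. Banerjee, C. Durot, B. Sen (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. Ann. Statist. 47, 720-757.

P. Billingsley (1999). Convergence of Probability Measures, 2nd edition. Wiley, New York.

M. Birke, H. Dette (2008). A note on estimating a smooth monotone regression by combining kernel and density estimates. J. Nonparametr. Stat. 20, 679-691.

L.D. Brown, M.G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist. 24, 2524-2535.

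L.D. Brown, M.G. Low, L.H. Zhao (1997). Superefficiency in nonparametric function estimation. Ann. Statist. 25, 2607-2625.

H.D. Brunk (1970). Estimation of isotonic regression. In Nonparametric Techniques in Statistical Inference, 177-197. Cambridge University Press.

H. Dette, N. Neumeyer, K.F. Pilz (2006). A simple nonparametric estimator of a strictly monotone regression function. Bernoulli 12, 469-490.

P. Groeneboom (1985). Estimating a monotone density. In Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer, Vol. II, 539-555. Wadsworth, Belmont.

P. Groeneboom (1989). Brownian motion with a parabolic drift and Airy functions. Probab. Theory Related Fields 81, 79-109.

J. Hájek (1970). A characterization of limiting distributions of regular estimates. Z. Wahrsch. Verw. Gebiete 14, 323-330.

L. Le Cam (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. Univ. California Publ. Statist. 1, 277-330.

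O.V. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454-466.

E. Mammen (1991). Estimating a smooth monotone regression function. Ann. Statist. 19, 724-740.

H. Mukerjee (1988). Monotone nonparametric regression. Ann. Statist. 16, 741-750.

J. Pfanzagl (2000). On local uniformity for estimators and confidence limits. J. Statist. Plann. Inference 84, 27-53.

H. Putter, W.R. van Zwet (1996). Resampling: consistency of substitution estimators. Ann. Statist. 24, 2297-2318.

T. Robertson, F.T. Wright, R.L. Dykstra (1988). Order Restricted Statistical Inference. Wiley, Chichester.

A.W. van der Vaart, M.J. van der Laan (2003). Smooth estimation of a monotone density. Statistics 37, 189-203.

A.W. van der Vaart, J.A. Wellner (1996). Weak Convergence and Empirical Processes. Springer, New York.

## Appendix

For a fixed pair $(m,x)$ we write $\mu=m'(x)$ and $c=c_m(x)$. The letter $C$ denotes constants which may change from line to line.

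**Proof of Theorem 3.1.** We need two lemmas. The first is a classical result of Osgood.

**Lemma A.1.** *Let $\Phi_n$ be continuous maps from a metric space $S$ to a metric space with distance $d$. For $z$ outside a meagre subset of $S$, convergence $\Phi_n(z)\to\phi$ implies the following. For every $\epsilon>0$ there are a neighbourhood of $z$ and an $n_0$ such that $d(\Phi_n(z'),\phi)\le\epsilon$ for all $z'$ in this neighbourhood and all $n\ge n_0$.*

*Proof.* The sets $A_{k,N}=\{z:d(\Phi_n(z),\Phi_{n'}(z))\le1/k\text{ for all }n,n'\ge N\}$ are closed, so the union of their boundaries is meagre. If $z$ is outside this union and $\Phi_n(z)\to\phi$, then for each $k$ it is an interior point of some $A_{k,N}$. Continuity of $\Phi_N$ gives $d(\Phi_n(z'),\phi)\le3/k$ for all $n\ge N$ and all $z'$ near $z$. □

For the second lemma put

$$b_n=\frac{c}{\mu}n^{-1/3},\qquad\zeta_n(v)=\frac{n^{1/3}}{c}(\hat m_n-m)(x+b_nv).$$

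**Lemma A.2.** *Let the errors be normal, let $\hat m_n$ be monotone, and suppose that $T_n(m,x_n)\xrightarrow{\mathcal D}G$ for all $x_n\to x$. Let $L,M>0$, let $\psi\not\equiv0$ be a $C^1$ function with compact support, and define*

$$m_n(y)=m(y)+cn^{-1/3}\psi\big((y-x)/b_n\big).$$

*Assume that, for $y_n=x$ and for $y_n=x+b_nL$,*

$$\limsup_{n\to\infty}P_{m_n}\big(n^{1/3}|\hat m_n(y_n)-m_n(y_n)|>cM\big)\le\tfrac18.\tag{A.1}$$

*Then the event $E_n=\{\zeta_n(0)\ge\psi(0)-M,\ \zeta_n(L)\le\psi(L)+M\}$ satisfies*

$$\liminf_{n\to\infty}P_m(E_n)\ge\tfrac14e^{-2\|\psi\|_2^2},\tag{A.2}$$

*and*

$$G(dt)\ge\frac1{8L}e^{-2\|\psi\|_2^2}dt\quad\text{on }\big(\psi(L)+M,\ \psi(0)-M\big).\tag{A.3}$$

*Proof.* Let $\ell_n=\log dP_{m_n}/dP_m$. Under $P_{m_n}$ and given the design, $\ell_n$ has law $\mathcal N(\rho_n^2/2,\rho_n^2)$, where $\rho_n^2=\sum_i(m_n-m)^2(X_i)/\sigma^2(X_i)$. We have $\operatorname{Var}(\rho_n^2)=O(n^{-2/3})$ and

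$$\mathrm E[\rho_n^2]\to\frac{c^3f(x)}{\mu\sigma^2(x)}\|\psi\|_2^2=4\|\psi\|_2^2.$$

Hence $P_{m_n}(\ell_n\le2\|\psi\|_2^2)\to1/2$. By (A.1), $\liminf P_{m_n}(E_n)\ge3/4$. Now (A.2) follows from

$$P_m(E_n)\ge e^{-2\|\psi\|_2^2}\,P_{m_n}\big(E_n\cap\{\ell_n\le2\|\psi\|_2^2\}\big).$$

For large $n$ we have $m'\le2\mu$ on $[x,x+b_nL]$. Since $\hat m_n$ is monotone, $\zeta_n(v)+2v$ is then non-decreasing on $[0,L]$. For $\zeta_n(L)<t<\zeta_n(0)$ let $\tau(t)=\inf\{v\ge0:\zeta_n(v)\le t\}$. The function $\zeta_n$ has no downward jumps, so $\zeta_n(\tau(t))=t$. Moreover $\tau(t)-\tau(t')\ge(t'-t)/2$ for $t<t'$.

Thus $\zeta_n$ has Lipschitz constant $2$ on the range of $\tau$, and it maps this range onto $(\zeta_n(L),\zeta_n(0))$. The time that $\zeta_n$ spends in a Borel subset of this interval is therefore at least half its Lebesgue measure. For a continuous $\varphi\ge0$ with compact support in the interval in (A.3), this gives

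$$\int_0^L\mathrm E_m[\varphi(\zeta_n(v))]dv\ge\tfrac12P_m(E_n)\int\varphi(t)dt.$$

By assumption $\zeta_n(v)\xrightarrow{\mathcal D}G$ for each $v$, so the left hand side converges to $L\int\varphi\,dG$. This proves (A.3). □

We now construct the set $\mathcal E$. Let $D$ be the set of $y\in(0,1)$ at which some $\hat m_n$ is discontinuous with positive probability. It does not depend on $m$, because the measures $P_m$ are equivalent. It is countable, because its points are discontinuities of the monotone functions $y\mapsto\mathrm E_m[\arctan\hat m_n(y)]$.

For fixed $n$ the map $m\mapsto P_m$ is continuous in total variation. The law $G_n(m,y)$ of $T_n(m,y)$ is therefore continuous on $\mathcal M\times((0,1)\setminus D)$ with respect to the Lévy distance $d$. Let $\mathcal E$ be the union of $\mathcal M\times D$ and the exceptional set of Lemma A.1 for the maps $G_n$. This set is meagre in $\mathcal M\times(0,1)$.

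Suppose that $(m,x)\notin\mathcal E$ and $G_n(m,x)\to G$. For every $\epsilon>0$ there are $\delta>0$ and $n_0$ such that

$$d(G_n(\bar m,y),G)\le\epsilon\quad\text{if }\|\bar m-m\|<\delta,\ |y-x|<\delta,\ n\ge n_0.\tag{A.4}$$

For $y\notin D$ this is Lemma A.1. For $y\in D$ the variable $T_n(\bar m,y)$ lies between its left and right limits in $y$. The laws of both limits are within Lévy distance $\epsilon$ of $G$, and so is any law between them. In particular $T_n(m,x_n)\xrightarrow{\mathcal D}G$ for all $x_n\to x$.

(a) Apply (A.4) with $\epsilon=1/32$, and take $\delta$ so small that $\bar m\in\mathcal M$ and $c_{\bar m}(y)\le2c$ there. Since $G$ is tight, there is an $M$ with $P_{\bar m}(n^{1/3}|\hat m_n(y)-\bar m(y)|>cM)\le1/8$ for all $\bar m,y,n$ in (A.4). Choose $L_0>0$ and a compactly supported $C^1$ function $\psi_0$ with

$$\psi_0(0)=1,\qquad\psi_0(L_0)=-1,\qquad\mu\|\psi_0'\|_\infty<\delta.$$

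For $A>M$ let $\psi(v)=A\psi_0(v/A)$ and $L=AL_0$. Then $\|m_n-m\|\to\mu\|\psi_0'\|_\infty<\delta$, so (A.1) holds. Lemma A.2 yields

$$G(dt)\ge\frac1{8AL_0}e^{-2\|\psi_0\|_2^2A^3}dt\quad\text{on }\{|t|<A-M\}.\tag{A.5}$$

Using $A=M+j$ on $\{j-1\le|t|<j\}$ for $j=1,2,\dots$, we obtain (3.4) for every $\beta>2\|\psi_0\|_2^2$. Hence $\vartheta(G)>0$.

(b) Let $\beta>2/3$. The function $(1-v)I\{0\le v\le1\}$ has squared $L^2$-norm $1/3$. Replace its jump by a steep ascent, flatten its descent slightly and round off the corners. This gives a compactly supported $C^1$ function $\psi_1$ with

$$\psi_1(0)=1,\qquad\psi_1(2)=0,\qquad\min\psi_1'>-1,\qquad2\|\psi_1\|_2^2<\beta.$$

Let $L=2A$, and let $\psi(v)$ be either $A\psi_1(v/A)$ or $-A\psi_1(2-v/A)$. In both cases $\psi'$ has the same range as $\psi_1'$, and $m_n'(y)=m'(y)+\mu\psi'((y-x)/b_n)$. The support of the perturbation shrinks to $x$. Hence there is a $\Lambda$, not depending on $A$, such that $x$ is interior to $I_\Lambda$ and $m_n\in\mathcal M_\Lambda$ for large $n$.

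By (3.2), condition (A.1) holds with a constant $M_1$ which does not depend on $A$. Lemma A.2 gives

$$G(dt)\ge\frac1{16A}e^{-2\|\psi_1\|_2^2A^3}dt\quad\text{on }\{M_1<|t|<A-M_1\}.$$

As in (a), this yields (3.4) for $|t|>M_1$, and (A.5) covers the remaining interval. Since $\beta>2/3$ was arbitrary, $\vartheta(G)\ge1$. □

**Proof of Theorem 3.2.** Three lemmas describe the estimates (2.2), and a fourth selects the constants.

**Lemma A.3.** *Let $\Lambda>2$. For each $m\in\mathcal F_\Lambda$ there is an event $\Omega_n$, symmetric in the sample, with $P_m(\Omega_n^c)\le CJ^7/n$, on which $\hat\mu\le3\Lambda$ and $\hat c\le C$ for $n\ge n_0$. Here $C$ and $n_0$ do not depend on $m$. If $m_n\to m$ in $\mathcal M$, then $\|\hat\mu-m'\|_\infty+\|\hat c-c_m\|_\infty\to0$ in $P_{m_n}$-probability.*

*Proof.* Adding a constant to the regression function changes neither $\hat\mu$ nor $\hat c$, so we may assume that it vanishes at $0$. Let $\Omega_n$ be the event that the $3J$ averages $n^{-1}\sum_iI\{X_i\in B_j\}Y_i^l$, $l=0,1,2$, are within $J^{-3}$ of their expectations. Chebyshev's inequality gives the bound for $P_m(\Omega_n^c)$.

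On $\Omega_n$ the quantities $J\hat p_j$, $\bar Y_j$ and $\hat v_j$ differ by $O(J^{-2})$ from

$$JP(X_1\in B_j),\qquad\alpha_j=\mathrm E[Y_1\mid X_1\in B_j],\qquad\operatorname{Var}(Y_1\mid X_1\in B_j),$$

respectively. The first of these is bounded away from $0$, the last is bounded, and $J(\alpha_{j+1}-\alpha_j)\le2\Lambda$. This gives the bounds for $\hat\mu$ and $\hat c$.

By continuity of $f$, the mean $\mathrm E[X_1\mid X_1\in B_j]$ is within $o(1/J)$ of the midpoint of $B_j$. Under $m_n\to m$ it follows that $J(\alpha_{j+1}-\alpha_j)=m'(y)+o(1)$ for $y\in B_j\cup B_{j+1}$. The other two quantities are $f(y)+o(1)$ and $\sigma^2(y)+o(1)$ for $y\in B_j$. All these relations are uniform in $j$ and $y$, which proves the last assertion. □

Let $X_{(1)}<\dots<X_{(n)}$ be the ordered design points and $\eta_1,\dots,\eta_n$ the corresponding values of $\sigma(X_i)\varepsilon_i$. Let $i(x)$ be the index used to evaluate $\operatorname{Iso}$ at $x$. Let $F$ be the distribution function of the design, and $\delta_n$ its uniform distance from the empirical distribution function. Then

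$$\Big|F(X_{(j)})-F(x)-\frac{j-i(x)}n\Big|\le2\delta_n+\frac1n,\qquad\mathrm E[\delta_n^4]=O(n^{-2}),\tag{A.6}$$

where the moment bound follows from the Dvoretzky-Kiefer-Wolfowitz inequality.

Given the design, a sum of $k$ of the $\eta_j$ has fourth moment at most $Ck^2$. Let $\bar\eta(k)$ be the mean of $k$ consecutive $\eta_j$, counted in either direction from an index determined by the design. Doob's inequality on the blocks $2^jl\le k<2^{j+1}l$ gives

$$\mathrm E\Big[\max_{k\ge l}\bar\eta(k)^4\,\Big|\,X_1,\dots,X_n\Big]\le Cl^{-2},\qquad l\ge1.\tag{A.7}$$

**Lemma A.4.** *Let $\Lambda>2$. There are random variables $V_n(x)$ with $\mathrm E[V_n(x)^4]=O(n^{-4/3})$, uniformly on compact subsets of $(0,1)$, such that simultaneously for all $g\in\mathcal F_\Lambda$*

$$\big|\operatorname{Iso}[g(X_i)+\sigma(X_i)\varepsilon_i](x)-g(x)\big|\le V_n(x).$$

*For an arbitrary bounded $g$ the left hand side is at most $V_n(x)+\sup g-\inf g$.*

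*Proof.* Let $i=i(x)$, $l=\lceil n^{2/3}\rceil$, $i_+=\min\{i+l,n\}$ and $i_-=\max\{i-l,1\}$. Write $\bar\eta_{a,b}$ for the mean of $\eta_a,\dots,\eta_b$, and put

$$V_n(x)=\Lambda\max_\pm|X_{(i_\pm)}-x|+\max_{a\le i}|\bar\eta_{a,i_+}|+\max_{b\ge i}|\bar\eta_{i_-,b}|.$$

The fitted value equals $\min_{b\ge i}\max_{a\le i}$, and also $\max_{a\le i}\min_{b\ge i}$, of the mean response over the indices $a,\dots,b$ [Robertson, Wright and Dykstra (1988), Chapter 1]. Taking $b=i_+$ in the first formula and $a=i_-$ in the second gives both inequalities.

The moment bound follows from (A.6) and (A.7). Indeed, the event $l<i\le n-l$ fails with probability $O(n^{-2})$, and in that case we use (A.7) with $1$ in place of $l$. □

Under the regression function $m_n$ put $g_\theta=m_n-(1-\theta^3)\tilde m$. By (2.2),

$$\hat m^{(\theta)}-m_n=\operatorname{Iso}[g_\theta(X_i)+\sigma(X_i)\varepsilon_i]-g_\theta.\tag{A.8}$$

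Let $2Z_\theta$ be the left derivative at $0$ of the greatest convex minorant of $W(t)+\theta^3t^2$, with the same $W$ for all $\theta$. It is well known that $Z_1$ has the law of $Z$ [Groeneboom (1985)]. By Brownian scaling, $Z_\theta$ has the law of $\theta Z$.

**Lemma A.5.** *Let $(m_n,x_n)\to(m,x)$ in $\mathcal M\times(0,1)$. The finite dimensional distributions of $n^{1/3}(\hat m^{(\theta)}(x_n)-m_n(x_n))/c$, $0<\theta\le1$, converge under $P_{m_n}$ to those of $Z_\theta$.*

*Proof.* We use the switching argument of Groeneboom (1985). Let $i=i(x_n)$. Let $\Sigma_\theta$ be the continuous function with $\Sigma_\theta(0)=0$ and slope

$$n^{1/3}\big(g_\theta(X_{(j)})-g_\theta(x_n)\big)+n^{1/3}\eta_j$$

between $(j-1-i)n^{-2/3}$ and $(j-i)n^{-2/3}$, for $j=1,\dots,n$. We call the contributions of the two terms the drift and the noise. By (A.8), $n^{1/3}(\hat m^{(\theta)}-m_n)(x_n)$ is the left derivative at $0$ of the greatest convex minorant of $\Sigma_\theta$. It is at most $cz$ if and only if the largest minimizer of $\Sigma_\theta(t)-czt$ is non-negative.

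By (A.6), $n^{1/3}(F(X_{(j)})-F(x_n))=t+o_P(1)$, uniformly in $j$ and in $t$ from the $j$th interval. By Lemma A.3, $\|g_\theta'-\theta^3m'\|_\infty=o_P(1)$. So the drift converges in probability, locally uniformly, to $\theta^3\mu t^2/(2f(x))$. With probability tending to one it also exceeds $\kappa t^2-C$ on its whole domain, for some $\kappa>0$.

The noise converges weakly on compact sets to $\sigma(x)W(t)$. This follows from Donsker's theorem given the design, because by Doob's inequality the replacement of $\sigma(X_{(j)})$ by $\sigma(x)$ has an effect $o_P(1)$. By (A.7), the noise divided by $t$ is $O_P(1)$ uniformly in $|t|\ge1$. The minimizers are therefore $O_P(1)$.

Fix finitely many pairs $(\theta,z)$ and add the corresponding criteria, each with its own variable. The argmax theorem [van der Vaart and Wellner (1996), Theorem 3.2.2] shows that the minimizers converge jointly to those of

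$$\sigma(x)W(t)+\frac{\theta^3\mu}{2f(x)}t^2-czt.$$

These are almost surely unique and have continuous distributions. The substitution $t=(2f(x)\sigma(x)/\mu)^{2/3}s$ turns the processes, jointly in law, into a positive multiple of $W(s)+\theta^3s^2-2zs$. The minimizer of the latter is non-negative if and only if $Z_\theta\le z$. □

**Lemma A.6.** *Let $\vartheta(G)>0$. There are constants $\theta_k\in(0,1]$ and $e_k\ge2^{-k}$, $k\in\mathbb Z$, and a probability measure $H\le\frac43G$ with the following properties.*

*(i) $e_k=2^{-k}$ for $k\ge0$, and $\theta_k\to\min\{1,\vartheta(G)\}$ as $k\to-\infty$. If $\vartheta(G)>1$, then $\theta_k=1$ for all $k<0$.*

*(ii) Let $R$, $U$ and $W$ be independent, where $R$ has law $H$ and $U$ is uniform on $[1,2]$. Define $w_k$ by (2.3) with $(R,U)$, and let $\Pi_k$ be the projection onto $[R+Z_{\theta_k}-w_k,\,R+Z_{\theta_k}+w_k]$. Then $Q^N=\Pi_{-N}\circ\dots\circ\Pi_N(R)$ converges almost surely, as $N\to\infty$, to a variable $Q$ with law $G$.*

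*Proof.* *Step 1: choice of the constants.* Log-concavity gives $q(t+v)\le q(t)q(v)/q(0)$ for $t,v\ge0$. Consequently

$$P(|Z|\ge t+u)\le\frac{q(t)}{q(0)}P(|Z|\ge u),\qquad t,u\ge0.\tag{A.9}$$

Put $\pi_k(t)=P(\theta_k|Z|\ge(|t|-k_+)_++e_k)$. We arrange that

$$2^{k+2}\pi_k(t)\,dt\le\tfrac1{12}2^{-|k|}G(dt)\quad\text{for all }k\in\mathbb Z.\tag{A.10}$$

For $k<0$ choose $\theta_k$ as in (i) and such that $G$ contains $\theta_kZ$. By (A.9), $\pi_k(t)\le q(t/\theta_k)P(|Z|\ge e_k)/q(0)$. So (A.10) holds if $e_k\ge2^{-k}$ is large enough.

For $k\ge0$ put $e_k=2^{-k}$ and $\lambda_k=e_k/(k+1)$. Then $(|t|-k)_++e_k\ge\lambda_k(|t|+1)$. If $\theta_k\le\lambda_k\theta_{-1}$, inequality (A.9) gives

$$\pi_k(t)\le\frac{q(t/\theta_{-1})}{q(0)}P(|Z|\ge\lambda_k/\theta_k).$$

So (A.10) holds if $\theta_k\le4^{-k}$ is small enough.

*Step 2: the limit for fixed $R=r$.* We have $e_k/\theta_k\ge2^{|k|}$ for all $k$. By the Borel-Cantelli lemma, there is almost surely an $N_0$ with $|Z_{\theta_k}|\le e_k/2$ for $|k|>N_0$. For these $k$ the projection $\Pi_k$ fixes every point of $[r-e_k/2,r+e_k/2]$. For $N>N_0$ it follows that $Q^N=\Pi_{-N}(Q^{N-1})$ and $|Q^N-r|\le|Q^{N_0}-r|$. Since $e_{-N}\to\infty$, the sequence $Q^N$ is eventually constant. Call its final value $Q$, and put

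$$\nu_r(B)=P(Q\in B,\ Q\ne r\mid R=r).$$

*Step 3: $\nu_r\le G/4$ for every $r$.* Suppose that $Q=Q^N>r$, and follow the values obtained by applying $\Pi_N,\Pi_{N-1},\dots,\Pi_{-N}$ to $r$. Let $\Pi_k$ be the first projection which produces a value $\ge Q$. It moves its argument upwards, so its left end point is at least $Q$. Let $\Pi_j$ be the last projection which changes the value. Then $j\le k$, and $Q$ is one of the end points $A_j^\pm=r+Z_{\theta_j}\pm w_j$. The case $Q<r$ is symmetric. In both cases

$$|Z_{\theta_k}|\ge|Q-r|+w_k\ge(|Q|-k_+)_++e_k.$$

Given $W$, each $A_j^\pm$ has a density bounded by $1/e_j\le2^j$, because $U$ is uniform. Therefore

$$\begin{aligned}\nu_r(B)&\le\sum_{k\in\mathbb Z}\sum_{j\le k}\sum_\pm P\big(A_j^\pm\in B,\ |Z_{\theta_k}|\ge(|A_j^\pm|-k_+)_++e_k\big)\\&\le\sum_{k\in\mathbb Z}2^{k+2}\int_B\pi_k(t)dt\le\tfrac14G(B),\end{aligned}$$

where the last inequality is (A.10).

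*Step 4: choice of $H$.* Let $p(r)=\nu_r(\mathbb R)\le1/4$. For a finite signed measure $H$ define

$$(\Gamma H)(dt)=\int\nu_r(dt)H(dr)-p(t)H(dt).$$

If $R$ has law $H$, then $Q$ has law $H+\Gamma H$. The operator $\Gamma$ has norm at most $1/2$ in total variation, and $(\Gamma H)(\mathbb R)=0$. Thus $H=\sum_{j\ge0}(-\Gamma)^jG$ solves $H+\Gamma H=G$, has total mass $1$ and has total variation at most $2$. By Step 3,

$$(1-p(t))H(dt)=G(dt)-\int\nu_r(dt)H(dr)\ge\tfrac12G(dt).$$

Hence $H$ is a probability measure. The same identity then gives $\frac34H\le G$. □

We use the constants of Lemma A.6 in Section 2. For $(r_\iota,u_\iota)$ we take a sequence whose empirical distributions converge weakly to the law of $(R,U)$. If $G$ has a finite second moment, so has $H$, and we also require that the averages of $r_\iota^2$ converge to $\mathrm E[R^2]$. Almost every sequence of independent copies of $(R,U)$ has these properties. Then $(R_n,U_n)\xrightarrow{\mathcal D}(R,U)$, and in the second case $R_n^2$ is uniformly integrable.

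A projection moves a point towards the centre of its interval, and not beyond it. For $-n\le j\le0$ this gives

$$\min_{-n\le k\le j}\hat m^{(\theta_k)}(y)-\omega_j\le\bar S_n(y)\le\max_{-n\le k\le j}\hat m^{(\theta_k)}(y)+\omega_j,\tag{A.11}$$

where $\omega_j=n^{-1/3}\|\hat c\|_\infty(|R_n|+w_j)$. Indeed, these bounds hold for $S_n(y;\hat c(y))$ and are non-decreasing in $y$.

*Part (a).* Let $(m_n,x_n)\to(m,x)$. We have $\inf_{k\le0}\theta_k>0$. By Lemma A.3, with probability tending to one all $g_{\theta_k}$ with $k\le0$ belong to a fixed class $\mathcal F_\Lambda$. Lemma A.4 and (A.8) give

$$\sup_{k\le0}|\hat m^{(\theta_k)}(x_n)-m_n(x_n)|=O_P(n^{-1/3}).\tag{A.12}$$

We first show that, for any random variables $a_n\ge0$ converging to $c$ in probability,

$$Q_n=n^{1/3}\big(S_n(x_n;a_n)-m_n(x_n)\big)/a_n\xrightarrow{\mathcal D}G.\tag{A.13}$$

We may ignore the event $a_n=0$. Put $Z_{n,k}=n^{1/3}(\hat m^{(\theta_k)}(x_n)-m_n(x_n))/a_n$, and note that $Z_n^*=\sup_{k\le0}|Z_{n,k}|=O_P(1)$. Let $\Pi_{n,k}$ be the projection onto the interval with centre $R_n+Z_{n,k}$ and half-length $w_k$. Then $Q_n=\Pi_{n,-n}\circ\dots\circ\Pi_{n,n}(t_n)$ for some $t_n$. For fixed $1\le N<n$ define

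$$Q_n^N=\Pi_{n,-N}\circ\dots\circ\Pi_{n,N}(R_n),\qquad\tilde Q_n^N=\Pi_{n,-N}\circ\dots\circ\Pi_{n,n}(t_n).$$

The pair $(R_n,U_n)$ is independent of the estimates (2.2). Lemma A.5, Slutsky's lemma and the continuous mapping theorem give $Q_n^N\xrightarrow{\mathcal D}Q^N$.

Projections have Lipschitz constant $1$, and the range of $\Pi_{n,N}$ has length $2w_N$. So $|\tilde Q_n^N-Q_n^N|\le2^{2-N}$ if $|R_n|\le N$. As in (A.11), $|\tilde Q_n^N-R_n|\le Z_n^*+w_0$. Since $w_k\ge2^N$ for $k<-N$, we have $Q_n=\tilde Q_n^N$ whenever $2Z_n^*+w_0\le2^N$. Therefore

$$\lim_{N\to\infty}\limsup_{n\to\infty}P_{m_n}\big(|Q_n-Q_n^N|>2^{2-N}\big)=0.$$

Together with Lemma A.6(ii) this proves (A.13) [Billingsley (1999), Theorem 3.2].

Next let $x_n'=x_n-n^{-1/4}$. By (A.11) with $j=0$, and (A.12) applied to $x_n'$, we have $\bar S_n(x_n')=m_n(x_n')+O_P(n^{-1/3})$. Since $\mu>0$, this is smaller than $S_n(x_n;\hat c(x_n))$ with probability tending to one.

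For $y\in[x_n',x_n]$ we have $S_n(y;\hat c(y))\le S_n(x_n;\hat c(y))$. Let $a_n$ maximize $S_n(x_n;\cdot)$ over the finitely many values of $\hat c$ on this interval. By Lemma A.3, $a_n\to c$ in probability. With probability tending to one,

$$S_n(x_n;\hat c(x_n))\le\bar S_n(x_n)\le S_n(x_n;a_n).$$

Applying (A.13) to both sides gives $n^{1/3}(\bar S_n(x_n)-m_n(x_n))/c\xrightarrow{\mathcal D}G$. Finally,

$$\bar S_n(y-1/n)\le\hat m_n^*(y)-y/n\le\bar S_n(y+1/n).\tag{A.14}$$

Since the convergence just proved also holds along $x_n\pm1/n$, part (a) follows.

*Parts (b) and (c).* Fix $\Lambda>2$. In (b) let $m\in\mathcal M_\Lambda$, and choose $j<0$ such that $3\Lambda(1-\theta_k^3)\le1/\Lambda$ for all $k\le j$. In (c) let $m\in\mathcal F_\Lambda$ and $j=-1$, so that $\theta_k=1$ for $k\le j$.

In both cases the functions $m-(1-\theta_k^3)\tilde m$, $k\le j$, belong to $\mathcal F_\Lambda$ on the event $\Omega_n$ of Lemma A.3. Outside $\Omega_n$ their oscillation is at most $\Lambda+J$, and $\hat c\le J$. By (A.8), (A.11) and Lemma A.4, for large $n$,

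$$n^{1/3}|\bar S_n(y)-m(y)|\le n^{1/3}V_n(y)+C(1+|R_n|)\big(1+n^{1/3}J\,I\{\Omega_n^c\}\big),\tag{A.15}$$

where $C$ does not depend on $m$ or $y$. The right hand side is bounded in probability, uniformly in $m$ and in $y\in I_{2\Lambda}$. With (A.14) this proves (3.2) for the respective class.

Suppose that $G$ has a finite second moment. The first term in (A.15) has a bounded fourth moment, and $R_n^2$ is uniformly integrable. Since $R_n$ is independent of $\Omega_n$, the term containing $I\{\Omega_n^c\}$ has second moment $O(J^9n^{-1/3})=o(1)$. With (A.14) this gives the uniform risk bounds. It also shows that $n^{2/3}(\hat m_n^*(x)-m(x))^2$ is uniformly integrable, so (3.5) follows from part (a). □

**Proof of Theorem 4.3.** We use the notation of the proof of Theorem 3.1. Put

$$\Delta_n(m,y)=n^{1/3}\big\{(\hat m_n-m)(\min\{y+hn^{-1/3},1\})-(\hat m_n-m)(y)\big\}$$

and $\Phi_n(m,y)=\mathrm E_m[\min\{1,|\Delta_n(m,y)|\}]$. Let $D'$ be the countable additive group generated by $D$, the number $1$ and the numbers $hn^{-1/3}$, $n\ge1$. The functions $\Phi_n$ are continuous on $\mathcal M\times((0,1)\setminus D')$. Let $(m,x)$ lie outside $\mathcal E$, outside $\mathcal M\times D'$ and outside the exceptional set of Lemma A.1 for $\Phi_n$. These conditions exclude only a meagre set. Suppose that the pair in the theorem has a bivariate normal limit at $(m,x)$.

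By (A.4) its two marginals coincide, so $\Delta_n(m,x)$ has a centred normal limit. Monotonicity gives $\Delta_n(m,x)\ge-h\|m'\|_\infty$. The limit is therefore the point mass at $0$, and $\Phi_n(m,x)\to0$.

For each fixed integer $j\ge0$ the points $x+jhn^{-1/3}$ are outside $D'$ and converge to $x$. Lemma A.1 gives $\Phi_n(m,x+jhn^{-1/3})\to0$. Summing increments, we find that $\zeta_n(L)-\zeta_n(0)\to0$ in probability for every $L=jh\mu/c$.

Choose $j$ so large that $A=L/L_0\ge M+1$, with $L_0$, $M$ and $\psi_0$ from the proof of Theorem 3.1(a). By (A.2) with $\psi(v)=A\psi_0(v/A)$, the probability that $\zeta_n(0)-\zeta_n(L)\ge2$ has a positive lower limit. This contradiction completes the proof. □
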